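# Tight Bounds for Partitioning Directed Graphs When the PageRank Jump Probability Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A directed graph can be partitioned through its PageRank Markov chain, whose conductance depends on a jump probability $\beta$. We determine how much the conductance can change when $\beta$ is replaced by a value $\gamma$ within a factor $3/2$ of it, both being at most $1/2$. Given a set with conductance $\phi$ at $\beta$, two sweeps over the ratio of the global PageRank vectors find a set with conductance $O(\phi+(\phi|\beta-\gamma|\log(n/\beta))^{1/4})$ at $\gamma$. This follows from a finer inequality, and we construct sparse graphs showing that the finer inequality is tight up to constants whenever $\beta\ge n^{-c}$, for an absolute constant $c>0$. In particular, a one percent change of $\beta$ can turn a chain with conductance $O(1/\sqrt{\log n})$ into an expander, and this order cannot be lowered. The examples also show that no algorithm can extend the $O(\sqrt{\alpha\log|S|})$ local partitioning guarantee of Andersen, Chung, and Lang to the case in which the target and the output are measured at slightly different jump probabilities.

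## 1. Introduction

The conductance of a set in a directed graph is usually measured with the stationary distribution of a random walk. When the graph is not strongly connected, the walk is made ergodic by letting it jump to a random vertex with probability $\beta$. The value of $\beta$ is chosen by the user, so one would like the cuts of the graph to depend on it as little as possible.

Andersen, Chung, and Lang gave a local partitioning algorithm for this chain [Andersen et al. 08, Corollary 5.1]. Suppose that $S$ holds at most half of the PageRank and has $\beta$-conductance at most $\alpha/16$. From a seed drawn from $S$ in proportion to PageRank, their algorithm finds, with probability at least $1/2$, a set with $\beta$-conductance $O(\sqrt{\alpha\log|S|})$. The same $\beta$ appears in the hypothesis and in the conclusion. Their informal discussion of this parameter concerns the floor of about $\beta$ that the jump puts under every conductance. If that were its only effect, the guarantee would hold with a different jump probability of the same order in the conclusion.

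The effect of $\beta$ on the PageRank vector itself has been studied extensively [Boldi et al. 05]. Bressan and Peserico constructed graphs whose top $k$ vertices take all $k!$ orders as $\beta$ ranges over an arbitrarily short interval [Bressan and Peserico 10]. Bounds in total variation, in terms of mixing times, appear in [Farach-Colton et al. 18, Vial and Subramanian 19]. These results do not settle the question for conductance, which a reordering need not affect and which may be attained on a set of tiny measure. The closest work on cuts is [Lambiotte and Rosvall 12], which shows experimentally that clusterings vary with the jump probability. We know of no earlier tight worst-case bound.

In this paper, we determine how far apart two jump probabilities $\beta$ and $\gamma$, within a factor $3/2$ of each other, must be for the conductance of an $n$-vertex graph to rise from $\phi$ to a much larger value $h$. For $n^{-c}\le\beta,\gamma\le 1/2$, the answer up to constant factors is

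$$|\beta-\gamma|\;\approx\;\frac{(h^2+\beta)\left(h^2/\phi+\log(h/\phi)\right)}{\log n}.$$

Our main result is a family of graphs that have a good cut at prescribed jump probabilities and no good cut once the jump probability has moved this far from them. As in [Bressan and Peserico 10], routes of different lengths compete to supply PageRank. The new difficulty is that a slow route is normally a good cut itself, whereas we must exclude all good cuts.

This difficulty also explains the matching upper bound. A cut can disappear only if the ratio of the two PageRank vectors varies greatly across it. We show that such variation creates another cut, which a sweep over the ratio finds. (Sensitivity to the jump probability was used as a heuristic for detecting colluding pages in [Zhang et al. 04].) Balancing the two effects gives a fourth root of $\log n$. If the new cut must stay near the old one, we show that the loss is a square root instead.

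The next section fixes notation. Section 3 states the two main theorems and derives them from three lemmas. Section 4 constructs the examples, and Section 5 gives the consequences for partitioning. The remaining proofs are in Section 7.

## 2. Preliminaries

Logarithms are natural. Constants in $O$, $\Omega$, and $\Theta$ are absolute unless stated otherwise.

### 2.1. The PageRank Markov Chain

We use the setting of [Andersen et al. 08, Section 5]. Let $G$ be an unweighted directed graph without parallel edges, on a set $V$ of $n\ge2$ vertices. Add a self-loop at every vertex, and let $W$ be the matrix of the walk that follows a uniformly random outgoing edge. Let $\psi$ be the uniform distribution. For a *jump probability* $\beta\in(0,1/2]$, the PageRank Markov chain and its stationary distribution, the global PageRank vector, are

$$M_\beta=\beta\,\vec 1^{\,T}\psi+(1-\beta)W,\qquad \pi_\beta=\beta\sum_{t\ge0}(1-\beta)^t\psi W^t .$$

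Two jump probabilities are *comparable* if their ratio lies in $[2/3,3/2]$.

### 2.2. Conductance and Sweeps

Let $Q_\beta(u,v)=\pi_\beta(u)M_\beta(u,v)$, and let $Q_\beta(\partial S)$ be the sum of $Q_\beta(u,v)$ over $u\in S$ and $v\notin S$. Both marginals of $Q_\beta$ equal $\pi_\beta$, so $Q_\beta(\partial S)=Q_\beta(\partial\bar S)$.

**Definition 2.1.** The $\beta$-conductance of a nonempty proper subset $S\subset V$, and that of the graph, are

$$\Phi_\beta(S)=\frac{Q_\beta(\partial S)}{\min(\pi_\beta(S),\pi_\beta(\bar S))},\qquad \Phi_\beta(G)=\min_S\Phi_\beta(S).$$

**Proposition 2.2.** *The following hold in every graph.*

1. *$\pi_\beta(v)\ge\beta/n$ for every vertex $v$, and $\Phi_\beta(S)\ge\beta/2$ for every $S$.*
2. *If $\beta<\gamma$ are comparable, then $\pi_\beta\ge\frac23\pi_\gamma$. Consequently $|\pi_\beta(A)-\pi_\gamma(A)|\le\frac13$ for every set $A$.*

*Proof.* The bounds on $\pi_\beta$ follow term by term from its series. The flow $Q_\beta(\partial S)$ is at least $\beta\pi_\beta(S)\psi(\bar S)$ and at least $\beta\pi_\beta(\bar S)\psi(S)$, and one of $\psi(S),\psi(\bar S)$ is at least $1/2$. □

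**Definition 2.3.** The *sweep sets* of a function $g\ge0$ are the nonempty proper subsets of the form $\{g>t\}$ with $t\ge0$. For a given jump probability $\gamma$, we write $\|g\|^2=\sum_v\pi_\gamma(v)g(v)^2$ and

$$\mathcal E(g)=\frac12\sum_{u,v}Q_\gamma(u,v)(g(u)-g(v))^2=\|g\|^2-\sum_{u,v}Q_\gamma(u,v)g(u)g(v).$$

We need the usual rounding step from the Cheeger inequality; see [Chung 05] for directed graphs.

**Proposition 2.4.** *If $g\ge0$ is nonzero, then some nonempty set $A=\{g>t\}$ with $t\ge0$ satisfies $Q_\gamma(\partial A)/\pi_\gamma(A)\le\sqrt{2\mathcal E(g)}/\|g\|$.*

*Proof.* We have $\int_0^\infty\pi_\gamma(\{g^2>t\})\,dt=\|g\|^2$. By the Cauchy–Schwarz inequality,

$$\int_0^\infty Q_\gamma(\partial\{g^2>t\})\,dt=\frac12\sum_{u,v}Q_\gamma(u,v)\,|g(u)^2-g(v)^2|\le\sqrt{2\mathcal E(g)}\,\|g\|.\qquad\square$$

## 3. Conductance at Two Jump Probabilities

Both of our theorems are stated in terms of the function

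$$L(\phi,h)=\frac{h^2}{\phi}+\log\frac h\phi .$$

The first provides the examples.

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge C$, and let $I$ be an interval of pairwise comparable jump probabilities with smallest element $\beta_0\ge n^{-c}$. Let $\beta_0\le\phi$ and $2\phi\le h\le1$, and suppose that*

$$w=C\,\frac{(h^2+\beta_0)\,L(\phi,h)}{\log n}$$

*is at most $\beta_0$. For every nonempty $B\subseteq I$ with $|B|\le n^c$, there is a directed graph $G$, with between $n/2$ and $n$ vertices and $O(n)$ edges, such that*

1. *$\Phi_\beta(G)=O(\phi)$ for every $\beta\in B$;*
2. *$\Phi_\gamma(G)=\Omega(h)$ for every $\gamma\in I$ at distance at least $w$ from $B$.*

The second shows that the order of $w$ cannot be reduced. The cuts that prove this are found by Algorithm 1.

> **Algorithm 1. (Carrying a cut from $\beta$ to $\gamma$.)**
>
> *Offline preprocessing:*
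> 1. Compute $\pi_\beta$, $\pi_\gamma$, and the ratio $f(v)=\pi_\beta(v)/\pi_\gamma(v)$.
> 2. Find the sweep set of $f$ with the least $\gamma$-conductance, if $f$ is not constant.
>
> *Given a set $S$ with $\pi_\beta(S)\le1/2$:*
> 1. Find the sweep set of $f1_S$ with the least $\gamma$-conductance. The set $S$ is one of the candidates.
> 2. Output the better of the sets found.

**Theorem 3.2.** *Let $\beta$ and $\gamma$ be comparable, and let $S$ satisfy $\pi_\beta(S)\le1/2$ and $\Phi_\beta(S)\le\phi$. Let $h$ be the $\gamma$-conductance of the output of Algorithm 1. Then either $h\le32\phi$ or*

$$(h^2+\beta)\,L(\phi,h)=O\big(|\beta-\gamma|\log(n/\beta)\big).\tag{3.1}$$

*In particular,*

$$\Phi_\gamma(G)\le h=O\Big(\phi+\big(\phi\,|\beta-\gamma|\log(n/\beta)\big)^{1/4}\Big).\tag{3.2}$$

We derive the theorems from three lemmas. The first describes the construction. It has an extra parameter $\delta_0$, which controls the conductance of the routes that supply PageRank to the planted cuts.

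**Lemma 3.3.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge C$, and let $I$ be an interval of pairwise comparable jump probabilities with smallest element $\beta_0\ge n^{-c}$. Suppose that*

$$\beta_0\le\phi,\qquad 2\phi\le h\le1,\qquad L(\phi,h)\le c\log n,\qquad \sqrt{\beta_0}\le\delta_0\le1 .$$

*For every nonempty $B\subseteq I$ with $|B|\le n^c$, there is a directed graph $G$, with between $n/2$ and $n$ vertices and $O(n)$ edges, containing sets $S_\beta$ for $\beta\in B$, such that the following hold.*

1. *$\pi_\beta(S_\beta)\le1/2$ and $\Phi_\beta(S_\beta)=O(\phi)$. If $|B|=1$, then $|S_\beta|=O(1/(\delta_0\phi))$.*
2. *Let $\gamma\in I$ be at distance at least $C\delta_0^2L(\phi,h)/\log n$ from $B$. Then $\Phi_\gamma(G)=\Omega(\min(h,\delta_0))$. Moreover, every nonempty set $A$ with $\pi_\gamma(A\cap S_\beta)\ge\pi_\gamma(A)/2$ for some $\beta\in B$ has $\Phi_\gamma(A)=\Omega(h)$.*

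The other two lemmas concern comparable $\beta$ and $\gamma$, the ratio $f=\pi_\beta/\pi_\gamma$, and its spread $K=\max f/\min f$. The sweep inside $S$ succeeds when $K$ is small, and the sweep over the whole graph succeeds when $K$ is large.

**Lemma 3.4.** *If $\pi_\beta(S)\le1/2$ and $\Phi_\beta(S)\le\phi$, then $\Phi_\gamma(S)\le\frac32K\phi$, and some sweep set $A$ of $f1_S$ satisfies $\Phi_\gamma(A)^2\le288\,\phi\,(1+\log K)$.*

**Lemma 3.5.** *If $K\ge21$, then some sweep set $A$ of $f$ satisfies*

$$\big(\Phi_\gamma(A)^2+\gamma\big)\log K\le48\,|\beta-\gamma|\log(4n/\gamma).$$

Lemma 3.3 is proved in Section 4, and the other two in Section 7.

*Proof of Theorem 3.1.* Take the constants of Lemma 3.3, increasing $C$ if necessary so that $C\ge1/c$. Then $w\le\beta_0$ implies $L(\phi,h)\le c\log n$. Apply the lemma with $\delta_0=\max(h,\sqrt{\beta_0})$, for which $\delta_0^2\le h^2+\beta_0$. □

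*Proof of Theorem 3.2.* Suppose that $h>32\phi$. Since $h\le\Phi_\gamma(S)$, Lemma 3.4 gives $K\ge2h/(3\phi)>21$, and hence $\log K\ge\frac12\log(h/\phi)$. The same lemma gives $h^2\le576\,\phi\log K$. Thus $\log K=\Omega(L(\phi,h))$, and Lemma 3.5 yields (3.1). The left side of (3.1) is at least $h^4/\phi$, which gives (3.2). □

## 4. Constructing the Examples

We first build a multigraph $H$, and remove its parallel edges at the end. Each planted cut is a path, called a *trap*, on which the walk drifts toward the bottom. Probability that enters in the middle stays for about $1/\phi$ steps, which makes the trap a good cut. Probability that enters at the bottom decays geometrically along the path. When it dominates, no part of the trap is a good cut.

We supply the middle by a route of medium duration, and the bottom by one fast route and one slow route. The three are balanced at $\beta$. A larger jump probability favors the fast route and a smaller one favors the slow route, so the cut disappears in both directions.

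### 4.1. Ladders

A *$\delta$-ladder* of length $D$ is a sequence of vertices $x_1,\dots,x_D$ on which the walk moves down with probability $1/2$, moves up with probability $(1-\delta)/2$, and stays with probability $\delta/2$. Moving down from $x_1$ or up from $x_D$ leaves the ladder. With $b=\gamma/(1-\gamma)$, the PageRank produced by a unit input at $x_s$ is the solution $\mu^{(s)}$ of

$$(1+b)\mu_j=1_{j=s}+\frac{1-\delta}2\mu_{j-1}+\frac\delta2\mu_j+\frac12\mu_{j+1}\quad(1\le j\le D),\qquad\mu_0=\mu_{D+1}=0.\tag{4.1}$$

Let $r_\delta(\gamma)$ be the smaller root of $z^2-(2-\delta+2b)z+(1-\delta)$. The next lemma is proved in Section 7.

**Lemma 4.1.** *Let $0<\delta\le1/2$, $0<b\le\min(1,48\delta^2)$, $D\ge1/\delta$, and $r=r_\delta(\gamma)$.*

1. *We have $e^{-C_1\delta}\le r\le1-\delta$ for an absolute constant $C_1$, and $-\frac{d}{db}\log r=\Theta(1/\delta)$.*
2. *For $j\ge s$, we have $\sum_{i\ge j}\mu^{(s)}_i\le\mu^{(s)}_j/\delta$.*
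3. *For $1\le j\le D$, we have $\mu^{(1)}_j=\Theta\big(r^j\min(1,\delta(D+1-j))\big)$.*
4. *We have $\sum_j\mu^{(s)}_j\le2s/\delta$. If $D=2s$, $s\ge1/\delta$, and $bs/\delta=O(1)$, then this sum is $\Omega(s/\delta)$.*

### 4.2. The Multigraph

Take the parameters of Lemma 3.3, and write $k=|B|$ and $L=L(\phi,h)$. Let $\eta_0=\max(h,\sqrt\phi)$. Choose $\delta\in(\delta_0/4,\delta_0/2]$ and $\eta\in(\eta_0/4,\eta_0/2]$ to be powers of $1/2$. Let $m$ be the least power of two with $m\ge\max(1/\delta,1/\eta,3k)$. With $c_1=1/(20C_1)$, set

$$D=\lceil c_1\log n/\delta\rceil,\qquad \ell=\lceil16\eta/\phi\rceil .$$

Since $\eta^2>\phi/16$ and $L\ge\log2$, we have

$$\ell\ge1/\eta,\qquad \ell/\eta=\Theta(1/\phi),\qquad \eta\ell=O(L).\tag{4.2}$$

For $\gamma\in I$ we have $b\le1$ and $b\le3\beta_0\le48\min(\delta^2,\eta^2)$, and also $b\ell/\eta=O(1)$. For large $n$, Lemma 4.1 therefore applies to all the ladders below.

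The multigraph $H$ has $N=\lfloor n/m\rfloor$ vertices, of four kinds.

- The *root* $o$ has $m$ loops and one edge to each of $3k$ valves.
- A *valve* of degree $d\ge2$ has one loop, one edge to a specified vertex called its outlet, and $d-2$ edges to distinct leaves.
- A vertex of a $\delta$-ladder has $m$ edges down, $(1-\delta)m$ edges up, and $\delta m$ loops, and likewise for $\eta$-ladders. The down edges of the first vertex go to $o$. The up edges of the last vertex go to a specified outlet.
- Every remaining vertex is a *leaf*, with one loop and one edge to $o$.

For each $\beta\in B$, put $\rho=r_\delta(\beta)^D$ and include a trap and three routes.

- The trap $Y_\beta$ is an $\eta$-ladder $y_1,\dots,y_{2\ell}$ with outlet $o$.
- The fast route is a valve of degree $\lceil2/(\delta\rho^2)\rceil$ with outlet $y_1$.
- The medium route is a valve of degree $\lceil2/\rho\rceil$, whose outlet is the first vertex of a $\delta$-ladder of length $D$ with outlet $y_\ell$.
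- The slow route is a valve of degree $2$, whose outlet is the first vertex of a $\delta$-ladder of length $2D$ with outlet $y_1$.

We call the ladders on the routes *delays*. Let $U$ be the set of all valves and ladder vertices.

Throughout the section, $c$ is sufficiently small and $n$ is sufficiently large. No implied constant depends on $c$ or $C$. The numbers $m$, $k$, $\ell$, $1/\delta$, $1/\eta$, and $1/\phi$ are all $O(n^c)$. By Lemma 4.1(1) and (4.2), every $\gamma\in I$ satisfies

$$\Omega(n^{-1/20})\le r_\delta(\gamma)^D\le n^{-c_1},\qquad r_\eta(\gamma)^{2\ell}\ge n^{-O(c)}.\tag{4.3}$$

Thus $|U|=O(n^{2c}\log n)$, and every valve has degree $O(n^{1/10+c})$. It follows that there are enough leaves, that $H$ has $O(N)$ edges, and that $\psi(U)\le n^{-1/2}$.

### 4.3. Estimating PageRank in the Multigraph

Fix $\gamma\in I$. Let $W$ be the walk on $H$, with no further loops added, and write $\pi$ and $Q$ for $\pi_\gamma$ and $Q_\gamma$. At least half of $\psi$ lies on the leaves and the root, and each of these vertices moves to $o$ with probability at least $1/4$ in $M_\gamma$. Hence $\pi(o)\ge\gamma/8$.

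Define $\mu$ on $U$ by

$$(1+b)\mu(v)=\pi(o)W(o,v)+\sum_{u\in U}\mu(u)W(u,v).$$

No leaf has an edge into $U$, so this is the PageRank equation on $U$ with the jump term omitted. Writing a subscript $U$ for restriction, we get $\pi_U-\mu=\gamma\psi_U\sum_{t\ge0}(1-\gamma)^tW_U^t$. This vector is nonnegative, and its sum is at most $\psi(U)\le n^{-1/2}$.

Let $p=\pi(o)/(m+3k)$. A valve of degree $d$ has $\mu$-value $p/(1+b-1/d)=\Theta(p)$, so it gives its outlet the input $\Theta(p/d)$. By Lemma 4.1(3), a delay of length $D'$ multiplies its input by $\Theta(\delta\,r_\delta(\gamma)^{D'})$.

Consider the trap $Y_\beta$, and put $x=r_\delta(\gamma)^D/\rho$. On this trap, $\mu=J_1\mu^{(1)}+J_\ell\mu^{(\ell)}$, where the inputs at $y_1$ and $y_\ell$ are

$$J_1=\Theta\big(p\delta\rho^2(1+x^2)\big),\qquad J_\ell=\Theta\big(p\delta\rho^2x\big).\tag{4.4}$$

Since $db/d\gamma\ge1$, Lemma 4.1(1) gives

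$$|\log x|=\Omega\big(D|\gamma-\beta|/\delta\big)=\Omega\big(|\gamma-\beta|\log n/\delta_0^2\big).\tag{4.5}$$

By Lemma 4.1(3) and (4.3), every entry of $\mu$ is $\Omega(n^{-1/10-O(c)})$, and so is at least $n^{-1/4}$. Therefore

$$\mu\le\pi\le2\mu\quad\text{on }U.\tag{4.6}$$

Finally, (4.3) and (4.4) give $J_1+J_\ell=O(\pi(o)n^{-2c_1})$. By Lemma 4.1(4),

$$\pi(Y_\beta)=O\big(\pi(o)n^{-2c_1}/\phi\big)\le\frac{\pi(o)}{4m}.\tag{4.7}$$

### 4.4. Proof of Lemma 3.3

*The trap at $\gamma=\beta$.* Here $x=1$, so $J_1=\Theta(J_\ell)$. Also $J_\ell\ge n^{-1/4}/4$, because it is at least a quarter of an entry of $\mu$. By (4.6), the flow into $Y_\beta$ is at most $2(J_1+J_\ell)+\psi(U)=O(J_\ell)$. By Lemma 4.1(4) and (4.2), we have $\pi(Y_\beta)=\Omega(J_\ell/\phi)$. Together with (4.7), this shows that $\pi(Y_\beta)\le1/2$ and $\Phi_\beta(Y_\beta)=O(\phi)$.

*The traps when $\gamma$ is far from $B$.* Let $\gamma$ be as in part 2 of the lemma. For $C$ sufficiently large, (4.2) and (4.5) give $|\log x|\ge C_1\eta\ell+\log(h/\phi)$ for every trap. Since $x/(1+x^2)\le e^{-|\log x|}$, it follows from (4.4) that

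$$J_\ell/J_1=O\big((\phi/h)\,e^{-C_1\eta\ell}\big).$$

We claim that

$$\sum_{i\ge j}\mu(y_i)=O\big(\mu(y_j)/h\big)\qquad\text{for }1\le j\le2\ell.\tag{4.8}$$

For $j\ge\ell$, this follows from Lemma 4.1(2) and $\eta>h/4$. For $j<\ell$, the same reasoning bounds the contribution of $J_1\mu^{(1)}$. The whole contribution of $J_\ell\mu^{(\ell)}$ is at most

$$2J_\ell\,\ell/\eta=O(J_\ell/\phi)=O\big(J_1e^{-C_1\eta\ell}/h\big),$$

while Lemma 4.1(3) gives $\mu(y_j)=\Omega(J_1e^{-C_1\eta\ell})$. This proves (4.8).

*Sets that avoid the root.* Keep the same $\gamma$, and let $X\subseteq V(H)\setminus\{o\}$. Each leaf in $X$ sends at least a quarter of its mass to $o$. Each valve in $X$ receives a constant fraction of its mass from $o$, and the flow into $X$ equals the flow out.

In each ladder that meets $X$, the lowest vertex of $X$ sends at least a quarter of its mass down and out of $X$. By (4.6), Lemma 4.1(2), and (4.8), this flow is $\Omega(\delta)$ times the mass of $X$ in that ladder if it is a delay, and $\Omega(h)$ times that mass if it is a trap. With $h'=\min(h,\delta_0)$, we obtain

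$$Q(\partial X)=\Omega(h')\,\pi(X),\qquad Q(\partial X)=\Omega(h)\,\pi(X\cap Y_\beta).\tag{4.9}$$

Taking $X=V(H)\setminus\{o\}$ gives $\pi(o)\ge Q(\partial X)=\Omega(h')(1-\pi(o))$, so $\pi(o)=\Omega(h')$.

*Removing parallel edges.* Replace each vertex $v$ of $H$ by the block $\{v\}\times\mathbb Z_m$. If $H$ has $a$ edges from $u$ to $v$, then $a\le m$, and we join $(u,i)$ to $(v,i+j)$ for $0\le j<a$. The resulting graph $G$ has $mN\in[n/2,n]$ vertices, $O(n)$ edges, and no parallel edges. Every vertex has one self-loop, which we regard as the loop added in Section 2.1.

For every jump probability, the PageRank of $(v,i)$ is $\pi(v)/m$. The flow from block $u$ to block $v$ totals $Q(u,v)$, and is spread evenly over its tails and evenly over its heads. In particular, a union of blocks has the same measure and conductance as the corresponding set in $H$. Let $S_\beta=Y_\beta\times\mathbb Z_m$. When $k=1$, its size is $2\ell m=O(1/(\delta_0\phi))$. This proves part 1.

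For part 2, let $A\subset V(G)$, and let $g(v)$ be the fraction of block $v$ that lies in $A$. The flow from block $u$ to block $v$ that leaves $A$ is at least $Q(u,v)(g(u)-g(v))_+$. Hence

$$Q_\gamma(\partial A)\ge\sum_{u,v}Q(u,v)(g(u)-g(v))_+\ge\int_{g(o)}^1Q(\partial\{g>t\})\,dt.\tag{4.10}$$

The sets in the integral avoid $o$, so (4.9) gives

$$Q_\gamma(\partial A)\ge\Omega(h')\sum_v\pi(v)(g(v)-g(o))_+\ge\Omega(h')\big(\pi_\gamma(A)-g(o)\big)_+.$$

To bound $\Phi_\gamma(A)$, we may replace $A$ by its complement and assume $g(o)\le1/2$. The root block is a complete directed graph whose vertices have out-degree at most $2m$. Its internal edges therefore give

$$Q_\gamma(\partial A)\ge\pi(o)g(o)/8=\Omega(h')\,g(o).$$

The last two bounds show that $Q_\gamma(\partial A)=\Omega(h')\pi_\gamma(A)$, so $\Phi_\gamma(G)=\Omega(h')$.

Finally, let $A$ be any nonempty set with at least half of its measure in $S_\beta$. By (4.7), $\pi_\gamma(A)\le\pi(o)/(2m)$, which is less than the mass of one vertex of the root block. Thus $g(o)=0$. Now (4.10) and the second bound in (4.9) give $Q_\gamma(\partial A)=\Omega(h)\pi_\gamma(A\cap S_\beta)$, so $\Phi_\gamma(A)=\Omega(h)$. □

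## 5. Partitioning with an Inexact Jump Probability

### 5.1. Cuts Anywhere in the Graph

We first show that the fourth root in (3.2) is attained.

**Corollary 5.1.** *Let $n$ be sufficiently large, and let $e^{-\sqrt{\log n}}\le\beta\le1/\sqrt{\log n}$. There is a graph with at most $n$ vertices for which $\Phi_\beta(G)=\Theta(\beta)$ and*

$$\Phi_\gamma(G)=\Theta\big(\sqrt\beta\,(\log n)^{1/4}\big)\qquad\text{for both }\gamma=0.99\beta\text{ and }\gamma=1.01\beta .$$

*Proof.* Apply Theorem 3.1 with $I=[0.9\beta,1.1\beta]$, $B=\{\beta\}$, $\phi=\beta$, and $h=a\sqrt\beta(\log n)^{1/4}$, where $a$ is a small constant. For large $n$ we have $h\ge2\phi$, $h^2\ge\beta$, and $L(\phi,h)\le2\sqrt{\log n}$. Thus $w\le4Ca^2\beta\le\beta/100$. The reverse inequalities come from Proposition 2.2 and (3.2). □

At $\beta=1/\sqrt{\log n}$, a one percent change raises the conductance from $O(1/\sqrt{\log n})$ to $\Omega(1)$. No conductance of smaller order can be raised this far. Indeed, if $\phi=\Phi_\beta(G)$ and $\gamma$ is comparable to $\beta$, then $|\beta-\gamma|\le\beta/2\le\phi$. Since $\beta\log(1/\beta)\le1$, the bound (3.2) gives $\Phi_\gamma(G)=O((\phi+\phi^2\log n)^{1/4})$.

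We can also count how often good cuts appear and disappear. An *alternation of length $k$ at levels $(\phi,h)$* is a sequence $\beta_1<\gamma_1<\dots<\beta_k<\gamma_k$ with $\Phi_{\beta_i}(G)\le\phi$ and $\Phi_{\gamma_i}(G)\ge h$ for all $i$.

**Corollary 5.2.** *Let $n^{-c}\le\beta_0\le1/3$, $\beta_0\le\phi$, and $32\phi<h\le1$. Put*

$$k^*=\frac{\beta_0\log n}{(h^2+\beta_0)L(\phi,h)} .$$

*In a graph with at most $n$ vertices, every alternation in $[\beta_0,\frac32\beta_0]$ at levels $(\phi,h)$ has length $O(k^*)$. If $k^*$ exceeds an absolute constant, then some such graph has an alternation of length $\Omega(k^*)$ in this interval at levels $(O(\phi),\Omega(h))$.*

*Proof.* The left side of (3.1) increases with $h$, so Theorem 3.2 gives $\gamma_i-\beta_i=\Omega(\beta_0/k^*)$ for each $i$. For the converse, Theorem 3.1 applies with $w=C\beta_0/k^*$. Let $B$ consist of the points $\beta_0+2iw$ for $0\le i<\lfloor\beta_0/(4w)\rfloor$, and follow each by the point $w$ to its right. Here $|B|\le\log n\le n^c$, since large $k^*$ forces large $n$. □

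For a small fixed $\beta_0$, the conductance can therefore pass between $O(\beta_0)$ and $\Omega(1)$ as many as $\Theta(\beta_0^2\log n)$ times within this interval, and no more.

### 5.2. Cuts Near the Target Set

The guarantee of [Andersen et al. 08] depends on the conductance and the size of the target, but not on $n$. This feature does not survive even a very small error in $\beta$.

**Corollary 5.3.** *Fix $\beta\in(0,1/4]$, and let $n$ be sufficiently large in terms of $\beta$. There is a graph with at most $n$ vertices containing a set $S$ with*

$$|S|=O(1/\beta),\qquad\pi_\beta(S)\le1/2,\qquad\Phi_\beta(S)=O(\beta),$$

*such that $\Phi_\gamma(G)=\Omega(1)$ for every $\gamma\in[0.9\beta,1.1\beta]$ with $|\gamma-\beta|\ge2C/(\beta\log n)$.*

*Proof.* Apply Lemma 3.3 with $I=[0.9\beta,1.1\beta]$, $B=\{\beta\}$, $\phi=\beta$, and $h=\delta_0=1$. Then $L(\phi,h)\le2/\beta$. □

For small $\beta$, the algorithm of Andersen, Chung, and Lang finds in this graph a set with $\beta$-conductance $O(\sqrt{\beta\log(1/\beta)})$. At $\gamma$, no set has conductance below an absolute constant, so neither more time nor access to inlinks can help.

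The cut behind (3.2) may be far from $S$. If the output must overlap $S$, then the best possible bound is a square root.

**Corollary 5.4.** *Let $\beta$ and $\gamma$ be comparable, and put $\varepsilon=|\beta-\gamma|/\beta$.*

1. *Every set $S$ with $\pi_\beta(S)\le1/2$ and $\Phi_\beta(S)\le\phi$ has a subset with $\gamma$-conductance $O\big(\sqrt{\phi(1+\varepsilon\log(n/\beta))}\big)$.*
2. *Suppose that $\min(\beta,\gamma)\ge n^{-c}$, $\beta\le\phi\le1$, and $C'\log(2/\phi)\le\varepsilon\log n\le1/\phi$, where $C'$ is a sufficiently large absolute constant. Then some graph with at most $n$ vertices has a set $S$ with $\pi_\beta(S)\le1/2$ and $\Phi_\beta(S)=O(\phi)$, such that every nonempty set with at least half of its $\pi_\gamma$-measure in $S$ has $\gamma$-conductance $\Omega(\sqrt{\phi\,\varepsilon\log n})$.*

*Proof.* Lemma 3.5 gives $\log K=O(1+\varepsilon\log(n/\beta))$, so part 1 follows from Lemma 3.4.

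For part 2, let $I$ be the interval between $\beta$ and $\gamma$. Take $B=\{\beta\}$, $\delta_0=\sqrt{\beta_0}$, and $h=a\sqrt{\phi\,\varepsilon\log n}$. Choose the constant $a$ small and then $C'$ large. Then $n\ge C$, $2\phi\le h\le1$, and

$$L(\phi,h)\le(a^2+1/C')\,\varepsilon\log n\le\min(c,1/C)\,\varepsilon\log n .$$

Thus Lemma 3.3 applies, and $C\delta_0^2L(\phi,h)/\log n\le|\beta-\gamma|$. □

## 6. Concluding Remarks

### 6.1. Does a Different Treatment of the Jump Help?

Lambiotte and Rosvall propose two remedies for the dependence on $\beta$: omitting jumps when measuring a cut, and jumping to vertices in proportion to their in-degree [Lambiotte and Rosvall 12]. Neither removes our examples.

The first corresponds to the quantity $\Psi_\gamma(A)=\sum_{u\in A,v\notin A}\pi_\gamma(u)W(u,v)/\pi_\gamma(A)$ of [Andersen et al. 08, Section 6.1]. For $\pi_\gamma(A)\le1/2$ we have $\Phi_\gamma(A)-\gamma\le\Psi_\gamma(A)\le2\Phi_\gamma(A)$. So Theorem 3.1 also holds for the minimum of $\Psi$ over such sets, once $h/\beta_0$ exceeds an absolute constant.

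As for the second, Section 4 uses only that $\psi$ is positive and constant on blocks, and that $\psi(U)\le n^{-1/2}$. These facts remain true when $\psi$ is proportional to in-degree, counting loops, because the vertices of $U$ have in-degree $O(m)$.

### 6.2. Limits of the Results

We have not optimized the constants, so the theorems give no numerical prediction for a particular value such as $\beta=0.15$. Our graphs are sparse, but the root block and the valves have large degrees. We do not know whether Theorem 3.1 holds for graphs of bounded degree, or for undirected graphs. We have also not determined the behavior for jump probabilities whose ratio is unbounded.

## 7. Appendix: Proofs of the Sweep and Ladder Bounds

*Proof of Lemma 3.4.* Comparability and $\beta,\gamma\le1/2$ imply that $M_\gamma\le\frac32M_\beta$ entrywise. Thus $Q_\gamma\le\frac32Q_\beta/\min f$. Since $\pi_\gamma\ge\pi_\beta/\max f$, we get $\Phi_\gamma(S)\le\frac32K\phi$.

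Now let $g=\sqrt f\,1_S$, so that $\|g\|^2=\pi_\beta(S)$. For $u,v\in S$, define

$$F(u,v)=(1-\max(\beta,\gamma))\,\pi_\beta(u)W(u,v).$$

Then $F(u,v)\le Q_\beta(u,v)$ and $F(u,v)\le f(u)Q_\gamma(u,v)$. By the first inequality, the row and column sums of $F$ at a vertex $v$ are at most $\pi_\beta(v)$. Write the total of $F$ as $(1-\zeta)\pi_\beta(S)$. This total is at least $(1-\max(\beta,\gamma))\pi_\beta(S)-Q_\beta(\partial S)$, and $\max(\beta,\gamma)\le\frac32\beta\le3\phi$ by Proposition 2.2. Hence $0\le\zeta\le4\phi$.

Let $\lambda=\log(f/\min f)$, which takes values in $[0,\log K]$. Using $\sqrt y\ge1+\frac12\log y$, we obtain

$$\sum_{u,v}Q_\gamma(u,v)g(u)g(v)\ge\sum_{u,v\in S}F(u,v)\sqrt{\frac{f(v)}{f(u)}}\ge(1-\zeta)\pi_\beta(S)+\frac12\sum_{u,v\in S}F(u,v)(\lambda(v)-\lambda(u)).$$

The bound on the row sums gives $\sum F(u,v)\lambda(u)\le\sum_{v\in S}\pi_\beta(v)\lambda(v)$. The column sums fall short of $\pi_\beta$ by a total of $\zeta\pi_\beta(S)$, so

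$$\sum_{u,v\in S}F(u,v)\lambda(v)\ge\sum_{v\in S}\pi_\beta(v)\lambda(v)-\zeta\pi_\beta(S)\log K .$$

It follows that $\mathcal E(g)\le\zeta(1+\frac12\log K)\|g\|^2$. Proposition 2.4 gives a sweep set $A\subseteq S$ of $f1_S$ with

$$\big(Q_\gamma(\partial A)/\pi_\gamma(A)\big)^2\le8\phi(1+\log K).$$

By Proposition 2.2, $\pi_\gamma(\bar A)\ge\pi_\gamma(\bar S)\ge\frac12-\frac13=\frac16$. Thus $\Phi_\gamma(A)\le6Q_\gamma(\partial A)/\pi_\gamma(A)$, which finishes the proof. □

*Proof of Lemma 3.5.* Since $K>1$, we have $\beta\ne\gamma$. Put $\Delta=|\beta-\gamma|$. Let $\sigma=f$ if $\beta<\gamma$, and $\sigma=1/f$ if $\beta>\gamma$. Proposition 2.2 gives $\frac23\le\sigma\le n/\gamma$. Hence $\max\sigma\ge\frac23K$ and $K\le3n/(2\gamma)$.

The set $Z=\{\sigma>3\}$ has $\pi_\gamma(Z)\le1/2$. When $\sigma=f$, this is Markov's inequality. When $\sigma=1/f$, it follows from $\frac23\pi_\gamma(Z)\le\pi_\gamma(Z)-\pi_\beta(Z)\le\frac13$.

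Let $\theta=(\beta-\gamma)/(1-\gamma)$, which may be negative and satisfies $|\theta|\le2\Delta<1$. Then $M_\beta=\theta\,\vec1^{\,T}\psi+(1-\theta)M_\gamma$, so $\pi_\beta=\theta\psi+(1-\theta)\pi_\beta M_\gamma$. Dividing by $\pi_\gamma$ gives

$$f=\theta\,\frac{\psi}{\pi_\gamma}+(1-\theta)Tf,\qquad\text{where }(Tf)(v)=\sum_u\frac{Q_\gamma(u,v)}{\pi_\gamma(v)}f(u).$$

The operator $T$ takes weighted averages. If $\theta<0$, then $Tf\ge f/(1+|\theta|)$. If $\theta>0$, then $Tf\le f/(1-\theta)$, and Jensen's inequality gives $T(1/f)\ge(1-\theta)/f$. In both cases, $T\sigma\ge(1-|\theta|)\sigma$.

We now raise $\sigma$ to a power large enough to concentrate it on $Z$. Let

$$s=\frac{\log(4n/\gamma)}{\log K}\ge1,\qquad g=\sigma^s .$$

The inequalities of Jensen and Bernoulli give $Tg\ge(T\sigma)^s\ge(1-2s\Delta)g$. Therefore

$$\mathcal E(g)=\|g\|^2-\sum_v\pi_\gamma(v)g(v)(Tg)(v)\le2s\Delta\|g\|^2 .$$

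Since $K\ge21$, we have $\frac23K\ge3\sqrt K$. Considering a vertex where $\sigma$ is largest, we find that

$$\|g\|\ge\sqrt{\gamma/n}\;3^sK^{s/2}=2\cdot3^s .$$

The function $g_0=(g-3^s)_+$ is supported on $Z$ and has $\|g_0\|\ge\|g\|-3^s\ge\|g\|/2$. Consequently

$$\mathcal E(g_0)\le\mathcal E(g)\le8s\Delta\|g_0\|^2.\tag{7.1}$$

Proposition 2.4 gives a set $A\subseteq Z$ with $\Phi_\gamma(A)^2\le16s\Delta$. Either $A$ or its complement is a sweep set of $f$, and the two have the same conductance.

It remains to bound $\gamma$. We have $Q_\gamma(u,v)\ge\gamma\pi_\gamma(u)\psi(v)$, and the support of $g_0$ has measure at most $1/2$. Hence

$$\mathcal E(g_0)\ge\frac\gamma2\sum_v\psi(v)\sum_u\pi_\gamma(u)(g_0(u)-g_0(v))^2\ge\frac\gamma2\operatorname{Var}_{\pi_\gamma}(g_0)\ge\frac\gamma4\|g_0\|^2 .$$

With (7.1), this gives $\gamma\le32s\Delta$. Thus $\Phi_\gamma(A)^2+\gamma\le48s\Delta$, as claimed. □

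*Proof of Lemma 4.1.* The characteristic polynomial of (4.1) can be written as $(z-1)(z-1+\delta)-2bz$. It is positive at $0$ and negative at $1-\delta$ and at $1$. Its roots therefore satisfy $0<r\le1-\delta$ and $R\ge1$. Moreover,

$$(R-r)^2=\delta^2+4b(2-\delta)+4b^2=\Theta(\delta^2).$$

Hence $r=(1-\delta)/R\ge(1-\delta)/(1+R-r)\ge e^{-C_1\delta}$. Implicit differentiation gives $\frac{d}{db}\log r=-2/(R-r)$. This proves part 1.

Let $P$ be the transition matrix restricted to the ladder. Then

$$\mu^{(s)}=\sum_{t\ge0}(1+b)^{-t-1}\,1_sP^t\ge0.\tag{7.2}$$

Put $q=r/R$, so that $q\le1-\delta$ and $1-q=\Theta(\delta)$. The equations (4.1) with $j>s$ are homogeneous, and $\mu_{D+1}=0$. Therefore, for some $a\ge0$,

$$\mu_j^{(s)}=a\,r^j\big(1-q^{D+1-j}\big)\qquad(s\le j\le D+1).$$

In particular, $\mu^{(s)}_{j+1}\le(1-\delta)\mu^{(s)}_j$ for $s\le j\le D$, which proves part 2. When $s=1$, the equation at $j=1$ gives $a(1-q^{D+1})=2/(1-\delta)$. Since $D\ge1/\delta$, we get $a=\Theta(1)$. Part 3 follows because $1-q^i=\Theta(\min(1,\delta i))$ for $i\ge1$.

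Let $\tau$ be the time at which the walk started at $x_s$ leaves the ladder. By (7.2),

$$\sum_j\mu_j^{(s)}=\sum_{t\ge0}(1+b)^{-t-1}\Pr(\tau>t)\le\mathbb E\tau .$$

Each step has mean $-\delta/2$, and the exit position is $0$ or $D+1$. Wald's identity gives $\mathbb E\tau\le2s/\delta$.

For the lower bound, let $t_0=\lfloor s/(8\delta)\rfloor$, which is at most $s^2/8$. The total drift in $t_0$ steps is at most $s/16$, and each step has variance at most $1$. By Kolmogorov's maximal inequality, with probability at least $1-4t_0/s^2\ge1/2$ the centered walk stays within $s/2$ of its start up to time $t_0$. In that event $\tau>t_0$. The sum is therefore at least $\frac12(t_0+1)(1+b)^{-t_0-1}$, which is $\Omega(s/\delta)$ because $b(t_0+1)=O(1)$. □
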